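\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{A.\!\!}
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]

\newcommand{\nn}[1]{\|#1\|_{2,n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{High-Dimensional $L_2$-Boosting:\\ A Short Proof of the Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$L_2$Boosting with early stopping is a standard method for sparse regression. Luo, Spindler and Kueck bounded its prediction error under a data-driven stopping rule, with a rate governed by an exponent $\zeta^*$ that depends on the smallest sparse eigenvalue $\kappa$ of the design. We give a short, self-contained proof of their theorem. A counting argument shows that, for an $s$-sparse signal and arbitrary noise, step $m$ removes at least a fraction $\zeta/(m+2s)$ of the excess training loss, where $\zeta=\kappa+\kappa^3/4>\zeta^*$. Expanding a square shows that the prediction error cannot grow by more than a constant factor before the rule stops. The rate follows from these two facts. We also correct the constant in the stopping rule. The stated range $c_u>4$ is valid for Gaussian errors. Under a bound on the noise correlations alone, $c_u>16$ suffices, and $16$ cannot be lowered.
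\end{abstract}

\section{Introduction}

This paper is concerned with $L_2$Boosting, which fits a linear model by repeatedly regressing the current residuals on the best single predictor. The method goes back to \citet{F01} and \citet{BY03}, and \citet{B06} proved its consistency in high dimensions. A rate of convergence under a sparse eigenvalue condition, attained by a feasible stopping rule, is the main theorem of \citet[Theorem~2]{LSK}. We refer to that paper as LSK.

The proof in LSK has several stages. Without noise, the steps are labelled as revisiting or not, and the frequency of revisits is bounded by studying the least favorable arrangements of the labels. This gives a contraction over a long block of steps. The block length is optimized, and blocks of growing length are chained. The analysis is then repeated with perturbed constants to allow for noise up to an oracle stopping time. Finally, the feasible stopping time is compared with the oracle one in three cases.

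In this paper we replace everything before the last stage by one inequality for a single step (Lemma~\ref{lem:count}). It holds from the first step on, so no blocks, arrangements or limits are needed. It concerns the training loss and holds for every noise vector, so it is proved only once. For the stopping rule we show that the final iterate is, up to a constant, as good as every earlier one (Lemma~\ref{lem:stable}). The resulting exponent is explicit and slightly better than that of LSK. One constant in their statement has to be corrected for general errors, and we show by an example that the correction is unavoidable.

Several ingredients are borrowed. From LSK we take the observation that an irrelevant variable either keeps the coefficient it first received or costs a further step. Bounding the excess loss coordinate by coordinate is standard for greedy selection; see \citet{SSZ10} and \citet{Z11}. Lemma~\ref{lem:stable} adapts the ``basic inequality'' of penalized least squares \citep{BG11}. The new point is how the first two fit together: a large coefficient error drops out of the coordinatewise bound, so each early irrelevant variable improves that bound whether or not it is revisited.

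Without noise, $L_2$Boosting is matching pursuit \citep{MZ93}, also called the pure greedy algorithm (PGA). Its rates for general dictionaries are studied by \citet{DT96} and \citet{KS23}. Faster rates are known for variants that refit the selected variables \citep{IL11,Z11}, also with sequential stopping \citep{KLSW,S24}, but these results rely on the refitting. The journal version of LSK \citep{LSK25} allows approximate sparsity and also describes its method as an analysis of revisiting. We know of no other proof of the theorem. All our comparisons and numbered references are to the arXiv version.

Section~2 recalls the algorithm. Section~3 gives the approximation bound, and Section~4 the rate of convergence. The proofs are in Appendices~A and~B, and the example is in Appendix~C.

\medskip
\noindent\textbf{Notation:} For $u,v\in\mathbb R^n$, let $\ip uv=n^{-1}\sum_iu_iv_i$ and $\nn u^2=\ip uu$. We write $\|b\|$, $\|b\|_1$ and $\|b\|_0$ for the Euclidean norm, the $\ell_1$-norm and the size of the support of $b$. Maximum and minimum are $\vee$ and $\wedge$. The relation $a\precsim b$ means $a\le Cb$ with $C$ independent of $n$.

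\section{$L_2$-Boosting with Early Stopping}

We observe $y=X\beta+\varepsilon\in\mathbb R^n$. The design is fixed, and its columns $X_1,\dots,X_p$ satisfy $\nn{X_j}=1$.

\begin{algorithm}[$L_2$-Boosting]
Start from $\beta^0=0$. For $m=0,1,\dots$:
\begin{enumerate}
\item Form the residual $U^m=y-X\beta^m$.
\item Choose $j^m$ to maximize $|\ip{U^m}{X_j}|$, and put $\gamma^m=\ip{U^m}{X_{j^m}}$.
\item Add $\gamma^m$ to coordinate $j^m$ of $\beta^m$ to obtain $\beta^{m+1}$.
\end{enumerate}
\end{algorithm}

Write $g_m=|\gamma^m|$, $\alpha^m=\beta-\beta^m$ and $\sigma_n=\nn\varepsilon$. The prediction error is $V^m=X\alpha^m=U^m-\varepsilon$. We work mainly with the \emph{excess loss} $E_m=\nn{U^m}^2-\sigma_n^2$, which may be negative. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
E_{m+1}=E_m-g_m^2 .
\end{equation}

Fix a constant $c_u>0$ and let $\rho=c_u\log(p)/n$. The rule of LSK stops just before the first step with $\nn{U^{m+1}}^2/\nn{U^m}^2>1-\rho$. By \eqref{eq:pyth}, their stopping time $m_1^*$ is
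\begin{equation}\label{eq:stop}
\hat m=\min\{m\ge0:\ g_m^2<\rho\nn{U^m}^2\}.
\end{equation}
If the rule never stops, then $U^m\to0$, and we read $V^{\hat m}$ as the limit of $V^m$.

\section{Approximation Results for the Excess Loss}

Everything in this section holds for an arbitrary vector $\varepsilon$. The PGA is the case $\varepsilon=0$, in which $E_m=\nn{V^m}^2$.

\subsection{Assumptions}

\begin{assumption}[Sparsity]
The support $T$ of $\beta$ has $s\ge1$ elements.
\end{assumption}

\begin{assumption}[SE]
There are a constant $\kappa=1-c\in(0,1]$ and an integer $M_0\ge s$ such that $\nn{Xb}^2\ge\kappa\|b\|^2$ whenever $\|b\|_0\le M_0$.
\end{assumption}

These are the assumptions of LSK without their upper eigenvalue bound. The vector $\alpha^m$ is supported on $T^m=T\cup\{j^0,\dots,j^{m-1}\}$, a set of size $q(m)\le s+m$.

\subsection{Approximation bounds}

The first lemma is the usual lower bound on a greedy step, with the refinement that large coordinates of $\alpha^m$ need not be counted.

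\begin{lemma}\label{lem:step}
Suppose A.1--A.2 hold and $m+s\le M_0$. Let $S^m=\{j\in T^m:|\alpha^m_j|<2g_m/\kappa\}$. Then
\[
\kappa E_m\le |S^m|\,g_m^2\le q(m)\,g_m^2 .
\]
\end{lemma}

Applied at earlier times, this lemma says that variables which entered early did so with large steps. Each of them is either still large, and so absent from $S^m$, or has been revisited, which lowers $q(m)$. Counting them gives the key inequality.

\begin{lemma}\label{lem:count}
Suppose A.1--A.2 hold and $m+s\le M_0$. Then
\[
g_m^2\ge\frac{\zeta}{m+2s}\,E_m,\qquad\text{where }\ \zeta=\kappa+\frac{\kappa^3}{4}.
\]
\end{lemma}

\begin{theorem}[Approximation bound]\label{thm:appr}
Under A.1--A.2, for every $m\le M_0$,
\[
E_m\le (E_0\vee0)\Big(\frac{2s}{m+s}\Big)^{\zeta}.
\]
\end{theorem}

Theorem~1 of LSK is a bound of this form for $\varepsilon=0$ and large $m$. Its exponent is $\zeta^*(c)-\delta$, where $\delta>0$, $\mu=1-(1+\kappa^{-2})^{-1/\kappa}$ and
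\begin{equation}\label{eq:zetastar}
\zeta^*(c)=\kappa+\kappa\max_{\lambda\ge\mu/(1-\mu)}\frac{(1-\mu)\lambda-\mu}{(2+\lambda)\log\frac{2+\lambda}{2-\mu}}
=\kappa+\kappa\max_{t\ge1/(1-\mu)}\frac{1-\mu-1/t}{\log t}.
\end{equation}
The second form comes from substituting $t=(2+\lambda)/(2-\mu)$. The next lemma serves only to compare the two results.

\begin{lemma}\label{lem:compare}
For all $c\in[0,1)$ we have $\zeta^*(c)<\zeta$.
\end{lemma}

\begin{remark}
Table~\ref{tab} lists both exponents. We computed $\zeta^*$ from its definition \eqref{eq:zetastar}, with which Table~1 of LSK does not agree for $c>0$. For instance, at $c=1/2$ we have $1-\mu=1/25$, so $\zeta^*\le\frac12+\frac1{50\log25}<0.51$, while the value printed there is $0.63$.
\end{remark}

\begin{table}[ht]
\centering
\caption{The exponents $\zeta^*(c)$ and $\zeta$}\label{tab}
\smallskip
\begin{tabular}{lcccccc}
\hline\hline
$c$ & 0 & 0.1 & 0.2 & 0.3 & 0.5 & 0.7\\ \hline
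$\zeta^*(c)$ & 1.19 & 1.02 & 0.87 & 0.74 & 0.50 & 0.30\\
$\zeta$ & 1.25 & 1.08 & 0.93 & 0.79 & 0.53 & 0.31\\
\hline\hline
\end{tabular}
\end{table}

\section{Main Results}

We first derive the rate for a fixed noise vector. Probabilities enter only in Section~\ref{sec:const}.

\subsection{The rate under the feasible stopping rule}

Roughly speaking, the rule \eqref{eq:stop} accepts steps larger than $\tau=\sigma_n\sqrt\rho$. This threshold has to dominate the noise, in either of two senses.

\begin{assumption}[Noise]
For some constant $\theta\in(0,1)$, at least one of the following holds:
\begin{itemize}
\item[(a)] $2\max_j|\ip{\varepsilon}{X_j}|\le\theta^2\tau$;
\item[(b)] $|\ip{\varepsilon}{Xb}|\le\theta^2\tau\sqrt{\|b\|_0}\,\nn{Xb}$ for all $b\in\mathbb R^p$.
\end{itemize}
\end{assumption}

Condition (a) is the one used in the proof of LSK. Condition (b) gives a wider range of $c_u$ for Gaussian errors. The next lemma needs neither sparsity nor an eigenvalue condition.

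\begin{lemma}\label{lem:stable}
Under A.3, $\nn{V^{\hat m}}\le 6(1-\theta)^{-2}\nn{V^k}$ for every $k\le\hat m$.
\end{lemma}

To state the rate, define
\[
B=\frac{n\nn{V^0}^2}{s\log p},\qquad
R_n(z)=\nn{V^0}^{\frac2{1+z}}\Big(\frac{s\log p}{n}\Big)^{\frac z{1+z}}=\frac{s\log p}{n}\,B^{\frac1{1+z}} .
\]

\begin{theorem}\label{thm:main}
Suppose A.1--A.3 hold, $s\log(p)/n\to0$ and $M_0\ge sB^{1/(1+\zeta)}$. Suppose also that $\sigma_n$ and $R_n(\zeta)$ are bounded. Then, for large $n$ and every $z\in[0,\zeta]$,
\[
\nn{V^{\hat m}}^2\precsim\nn{V^0}^{\frac2{1+z}}\Big(\frac{s\log p}{n}\Big)^{\frac z{1+z}} .
\]
In particular, this holds with $z=\zeta^*(c)-\delta$ for any $0\le\delta\le\zeta^*(c)$.
\end{theorem}

\begin{remark}\label{rem:growth}
LSK assume $M_0\ge s$ and $M_0>sB^{\xi+1/(1+\zeta^*(c))}$ for some $\xi>0$. By Lemma~\ref{lem:compare} this implies our lower bound on $M_0$. They also require $M_0$ to grow ``slowly'', without quantifying this, and case (b.2) of their proof uses that the error bound tends to zero. We need only that it is bounded. Since $R_n(\zeta)\le M_0\log(p)/n$, any $M_0\precsim n/\log p$ is slow enough.
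\end{remark}

\subsection{The constant in the stopping rule}\label{sec:const}

Fix $\alpha\in(0,1)$ and $\sigma>0$, and let $p\to\infty$. The noise assumption of LSK is that
\begin{equation}\label{eq:LSKnoise}
\max_j|\ip\varepsilon{X_j}|\le\lambda_n:=2\sigma\sqrt{\log(2p/\alpha)/n}
\end{equation}
with probability at least $1-\alpha$. They tacitly identify $\sigma_n$ with $\sigma$. The condition $|\sigma_n^2-\sigma^2|\le\eta\sigma^2$ for a small $\eta$ is made explicit in \citet{KLSW}.

\begin{corollary}[Theorem 2 of LSK]\label{cor}
Suppose A.1--A.2 hold, $s\log(p)/n\to0$, $M_0\ge sB^{1/(1+\zeta)}$ and $R_n(\zeta)$ is bounded. Suppose further that either
\begin{itemize}
\item[(1)] the errors are i.i.d.\ $N(0,\sigma^2)$ and $c_u>4$ (in fact $c_u>2$ is enough); or
\item[(2)] with probability at least $1-\alpha$, both \eqref{eq:LSKnoise} and $|\sigma_n^2-\sigma^2|\le\eta\sigma^2$ hold, where $\eta$ is a constant with $c_u(1-\eta)>16$.
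\end{itemize}
Then, for large $n$, with probability at least $1-\alpha$,
\[
\nn{V^{\hat m}}^2\precsim\nn{V^0}^{\frac2{1+\zeta^*(c)-\delta}}\Big(\frac{s\log p}{n}\Big)^{\frac{\zeta^*(c)-\delta}{1+\zeta^*(c)-\delta}}
\qquad\text{for all }0\le\delta\le\zeta^*(c).
\]
The same bound holds with $\zeta$ in place of $\zeta^*(c)-\delta$.
\end{corollary}

LSK state their theorem under \eqref{eq:LSKnoise} for all $c_u>4$. However, part (b) of their proof treats $\lambda_n^2$ as $\sigma_n^2\log(p)/n$. With that value of $\lambda_n$, every $c_u>4$ gives A.3(a), and Theorem~\ref{thm:main} applies. The value of $\lambda_n^2$ in \eqref{eq:LSKnoise} is about four times larger, which turns $4$ into $16$. No proof based on \eqref{eq:LSKnoise} can avoid this factor.

\begin{proposition}\label{prop}
Let $4<c_u<16$. There is a sequence of models with $s=1$, $\nn{V^0}=1$, $p=n-2$ and all eigenvalues of $X'X/n$ bounded away from $0$ and $\infty$, with the following property. The errors have mean zero and variance $\sigma^2=\sigma_n^2=1$, and \eqref{eq:LSKnoise} holds surely, but $\nn{V^{\hat m}}$ stays bounded away from zero.
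\end{proposition}

\section{Conclusion}

The rate of convergence of early-stopped $L_2$Boosting follows from a one-step inequality for the excess loss and a stability property of the stopping rule. We have not tried to optimize $\zeta$, and we do not claim that it is the best exponent under A.2.

\appendix
\section{Proofs for Section 3}

\begin{proof}[Proof of Lemma \ref{lem:step}]
We have $\varepsilon=U^m-V^m$ and $|\ip{U^m}{X_j}|\le g_m$ for all $j$. Hence, by A.2,
\[
E_m=2\ip{U^m}{V^m}-\nn{V^m}^2\le\sum_{j\in T^m}\big(2g_m|\alpha_j^m|-\kappa|\alpha_j^m|^2\big).
\]
Every term is at most $g_m^2/\kappa$, and the terms with $j\notin S^m$ are at most zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
We may assume $E_m>0$. By Lemma~\ref{lem:step}, $g_m>0$ and
\[
x:=\kappa E_m/g_m^2\le|S^m|\le q(m).
\]
Call a variable outside $T$ \emph{early} if it is first selected at a step $k<m$ with $q(k)\le\kappa^2x/4$. The sequence $q(k)$ rises from $s$ to $q(m)>\kappa^2x/4$, by one for each new variable. So there is one early variable for each integer in $[s,\kappa^2x/4]$, and at least $\kappa^2x/4-s$ in all.

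Let $j$ be early and first selected at step $k$. By Lemma~\ref{lem:step} and $E_k\ge E_m$,
\[
g_k^2\ge\frac{\kappa E_m}{q(k)}=\frac{x\,g_m^2}{q(k)}\ge\frac{4g_m^2}{\kappa^2}.
\]
If $j$ is not selected again before step $m$, then $|\alpha_j^m|=g_k\ge2g_m/\kappa$, so $j\in T^m\setminus S^m$. There are at most $q(m)-x$ such variables. If $j$ is selected again, it uses one of the $m+s-q(m)$ steps before $m$ that add no new variable. Therefore
\[
\kappa^2x/4-s\le\big(q(m)-x\big)+\big(m+s-q(m)\big).
\]
This says $(1+\kappa^2/4)\,x\le m+2s$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:appr}]
Let $k=m\wedge(M_0-s)$, so that $k+2s\ge m+s$. For $l<k$, \eqref{eq:pyth} and Lemma~\ref{lem:count} give $E_{l+1}\le(1-\frac\zeta{l+2s})E_l$. These factors are positive because $\zeta<2$. Thus
\[
E_m\le E_k\le(E_0\vee0)\exp\Big(-\sum_{l=0}^{k-1}\frac\zeta{l+2s}\Big)\le(E_0\vee0)\Big(\frac{2s}{k+2s}\Big)^\zeta.\qedhere
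\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Put $u=\kappa^2\le1$. The function $1/t+\frac u4\log t$ is smallest at $t=4/u$. Using $\log4>1$, then $\log(1/u)\ge2\frac{1-u}{1+u}$, and finally $1/\kappa\ge1$, we get
\[
\frac1t+\frac u4\log t>\frac u4\Big(2+\log\frac1u\Big)\ge\frac u{1+u}\ge\Big(\frac u{1+u}\Big)^{1/\kappa}=1-\mu .
\]
So the last maximum in \eqref{eq:zetastar} is less than $\kappa^2/4$.
\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
We bound $\nn{V^m}$ for every finite $m$ with $k\le m\le\hat m$. Suppose first that $\nn{U^l}\ge\theta\sigma_n$ for all $k\le l<m$. Then $g_l\ge\theta\tau$ for these $l$, by \eqref{eq:stop}. Put
\[
D=V^k-V^m=\sum_{l=k}^{m-1}\gamma^lX_{j^l},\qquad
\Gamma=\sum_{l=k}^{m-1}g_l^2=\nn{U^k}^2-\nn{U^k-D}^2 .
\]
Expanding the last square gives
\[
\Gamma+\nn D^2=2\ip{V^k}D+2\ip\varepsilon D .
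\]
Under A.3(a), $2\ip\varepsilon D\le\theta^2\tau\sum_lg_l\le\theta\Gamma$. Under A.3(b), $2\ip\varepsilon D\le2\theta^2\tau\sqrt{m-k}\,\nn D\le2\theta\sqrt\Gamma\,\nn D$. Both bounds are at most $\theta(\Gamma+\nn D^2)$. Hence $(1-\theta)\nn D^2\le2\nn{V^k}\nn D$, and so
\begin{equation}\label{eq:three}
\nn{V^m}\le\frac3{1-\theta}\nn{V^k}.
\end{equation}

Otherwise, let $l$ be the first index in $[k,m)$ with $\nn{U^l}<\theta\sigma_n$. Then $\nn{V^l}\ge(1-\theta)\sigma_n$. Since the residual norms decrease,
\[
\nn{V^m}\le\nn{U^m}+\sigma_n\le2\sigma_n\le\frac2{1-\theta}\nn{V^l}.
\]
Now apply \eqref{eq:three} with $l$ in place of $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $B\le1$, then $\nn{V^0}^2\le R_n(z)$, and Lemma~\ref{lem:stable} with $k=0$ gives the result. Let $B>1$. Then $R_n(z)$ decreases in $z$, so we may take $z=\zeta$. Put
\[
Q=\Big\lfloor sB^{1/(1+\zeta)}\wedge\frac\kappa{2\rho}\Big\rfloor,\qquad k=Q-s.
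\]
Since $s\rho\to0$, we have $s\le Q\le M_0$ for large $n$. Since $\rho sB^{1/(1+\zeta)}=c_uR_n(\zeta)$ is bounded, $Q$ is of the same order as $sB^{1/(1+\zeta)}$. Consequently,
\begin{equation}\label{eq:balance}
\nn{V^0}^2(s/Q)^\zeta+Q\tau^2\precsim R_n(\zeta).
\end{equation}
Either form of A.3 implies $\max_j|\ip\varepsilon{X_j}|\le\tau$. For $m\le k$, A.2 gives $\|\alpha^m\|_1\le\sqrt{Q/\kappa}\,\nn{V^m}$, and therefore
\begin{equation}\label{eq:EV}
\big|E_m-\nn{V^m}^2\big|=2|\ip\varepsilon{V^m}|\le2\tau\|\alpha^m\|_1\le\tfrac12\nn{V^m}^2+2Q\tau^2/\kappa .
\end{equation}

If $\hat m\ge k$, we use Lemma~\ref{lem:stable}, Theorem~\ref{thm:appr}, and \eqref{eq:EV} at $m=k$ and $m=0$:
\[
\nn{V^{\hat m}}^2\precsim\nn{V^k}^2\le2E_k+4Q\tau^2/\kappa\precsim\nn{V^0}^2(s/Q)^\zeta+Q\tau^2 .
\]

If $\hat m<k$, then Lemma~\ref{lem:step} and \eqref{eq:stop} give $\kappa E_{\hat m}\le Qg_{\hat m}^2\le Q\rho E_{\hat m}+Q\tau^2$. As $Q\rho\le\kappa/2$, we obtain $E_{\hat m}\le2Q\tau^2/\kappa$, and \eqref{eq:EV} yields $\nn{V^{\hat m}}^2\le8Q\tau^2/\kappa$.

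In both cases \eqref{eq:balance} gives the bound. The choice $z=\zeta^*(c)-\delta$ is allowed by Lemma~\ref{lem:compare}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem~\ref{thm:main}, it suffices to find an event of probability at least $1-\alpha$ on which $\sigma_n$ is bounded and A.3 holds with a fixed $\theta$. On the event in (2), $2\lambda_n/\tau\le(4+o(1))/\sqrt{c_u(1-\eta)}$, which gives A.3(a).

For (1) we use Gaussian concentration: if $f$ is $1$-Lipschitz, then $\mathbb P(f(\varepsilon)>\mathbb Ef(\varepsilon)+\sigma t)\le e^{-t^2/2}$ for $t>0$ \citep[Theorem~5.6]{BLM13}. Let $P_S$ be the projection onto the span of a set $S$ of $k$ columns. Since $\mathbb E\|P_S\varepsilon\|\le\sigma\sqrt k$, the bound
\[
\nn{P_S\varepsilon}\le\sigma\sqrt{k/n}\,\big(1+\sqrt{2\log(2p/\alpha)}\big)
\]
fails with probability at most $(\alpha/(2p))^k$. So it holds for all $S$, except with probability at most $\sum_{k\ge1}(\alpha/2)^k<\alpha$. Its right side equals $\tau\sqrt k\,(\sigma/\sigma_n)\sqrt{(2+o(1))/c_u}$, and $\sigma_n\to\sigma$ in probability. As $\ip\varepsilon{Xb}=\ip{P_S\varepsilon}{Xb}$ when $S$ is the support of $b$, A.3(b) follows for $c_u>2$.
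\end{proof}

\section{An Example for the Constant $16$}

This appendix is not needed for the rate of convergence.

\begin{proof}[Proof of Proposition \ref{prop}]
Let $n$ be large and even, $p=n-2$ and $\sigma=1$. Put $r=\sqrt{c_u}/2-1\in(0,1)$ and $\kappa=\frac{1-r}{1+r}$. The $p\times p$ Toeplitz matrix $G_{ij}=(-r)^{|i-j|}$ has symbol $(1-r^2)/|1+re^{\mathrm i\omega}|^2$, so its eigenvalues lie in $[\kappa,1/\kappa]$.

Let $L=\lfloor\kappa/\lambda_n^2\rfloor\le p$ and $v_j=\lambda_n1\{j\le L\}$. Then $v'G^{-1}v\le1$, so $\left(\begin{smallmatrix}G&v\\v'&1\end{smallmatrix}\right)$ is positive semidefinite of order $n-1$. It is therefore the Gram matrix, for $\ip\cdot\cdot$, of centered vectors $X_1,\dots,X_p,w\in\mathbb R^n$. After a rotation of the space of centered vectors, $w$ has entries $\pm1$. Let $y=X_1+\varepsilon$, where $\varepsilon=\pm w$ with equal probabilities. These errors have the stated properties.

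The first step selects $X_1$ with $\gamma^0=1\pm\lambda_n$, and the rule accepts it. It leaves $U^1=\pm(w-\lambda_nX_1)$, with $\nn{U^1}^2=1-\lambda_n^2$. By symmetry we take the plus sign. We claim that
\[
U^m=w-\lambda_nX_1-(1+r)\lambda_n\sum_{l=2}^mX_l\qquad(1\le m\le L).
\]
Indeed, if this holds for some $m<L$, then summing geometric series gives
\[
\frac{\ip{U^m}{X_j}}{\lambda_n}=
\begin{cases}
1\{j\le L\}-(-r)^{j-m},& j\ge m,\\
r\big(1-(-r)^{m-j}\big),& j<m.
\end{cases}
\]
The absolute value is largest only at $j=m+1$, where the value is $1+r$. This proves the claim for $m+1$.

For $1\le m<L$ we thus have $g_m^2=(1+r)^2\lambda_n^2\ge\rho\ge\rho\nn{U^m}^2$, so $\hat m\ge L$. Moreover, $\nn{U^L}^2\le1-L\lambda_n^2\to1-\kappa$. Hence
\[
\nn{V^{\hat m}}\ge\sigma_n-\nn{U^L}\ge1-\sqrt{1-\kappa}-o(1).\qedhere
\]
\end{proof}

\end{document}
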